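# Convergence of Spectral Truncation Kernels: A Proof from One Geometric Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral truncation kernels are function-valued kernels built from products of Toeplitz matrices. Hashimoto, Hafid, Ikeda, and Kadri showed that they converge pointwise to commutative kernels as the truncation parameter grows. Their proof identifies a polyhedral Fejér kernel in $2q$ variables, where $q$ is the degree, and quotes a summability theorem for it. We give a short, self-contained proof that removes one Toeplitz factor at a time. It uses a geometric sum, uniform continuity, and the Cauchy–Schwarz inequality, and it needs no theorem on Fourier series. The convergence obtained is uniform, and the proof carries over to tori of every dimension.

**Keywords:** Kernel methods, $C^*$-algebra, Spectral truncation, Toeplitz matrix, Berezin transform

## 1. Introduction

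When a kernel method is used to learn a map between functions, the kernel decides which parts of the input can affect the output at a given point. Separable kernels use the input only as a whole (Álvarez et al., 2012). Commutative $C^*$-algebra-valued kernels use only its value at the same point (Hashimoto et al., 2021).

Hashimoto et al. (2026) connected these two classes by means of spectral truncation, a construction from noncommutative geometry (Connes and van Suijlekom, 2021). They replace functions by $n\times n$ Toeplitz matrices, multiply the matrices, and turn the product back into a function. The resulting kernels are separable for $n=1$. Their main theorem says that the commutative kernels are recovered as $n\to\infty$. Its proof treats all the factors at once, which leads to a summability problem for multiple Fourier series.

In this paper, we avoid that problem. The value of a kernel at a point $z$ is a quadratic form in one explicit unit vector. Since this vector is a geometric sum, it is small away from $z$, so multiplying it by a function $f$ has nearly the same effect as multiplying it by the number $f(z)$. We can therefore replace the last Toeplitz factor by a number, without examining the other factors, and repeat.

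Testing Toeplitz operators on such concentrated vectors is a standard idea in the theory of the Berezin transform (Berezin, 1972). The closest arguments we know are those of Axler and Zheng (1998) and Alvarez et al. (2026), which prove different statements. What we add is the reduction of the kernel theorem to this idea, in a form that requires none of the surrounding theory. Table 1 compares the arguments.

**Table 1: Existing arguments and the present proof**

| Argument | Object | Main tools |
|---|---|---|
| Hashimoto et al. (2026) | Spectral truncation kernels, pointwise limit | $2q$-fold integral, decomposition of a polyhedron, polyhedral Fejér theorem |
| Axler and Zheng (1998) | Toeplitz products on the Bergman space, boundary limit | Möbius unitaries, Hoffman maps, strong operator limits |
| Alvarez et al. (2026) | Functions of one self-adjoint Toeplitz operator, limit in mean | A localization hypothesis, spectral theorem |
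| **This paper** | Spectral truncation kernels, uniform limit | Geometric sum, Cauchy–Schwarz inequality |

The paper makes two contributions:

- We derive the convergence theorem, with uniform convergence, from one elementary lemma (see Theorem 2 and Lemma 3).
- We show that the same proof covers high-dimensional tori, truncated to either cubes or Euclidean balls (see Theorem 5).

Section 2 fixes the notation and reviews earlier arguments. Section 3 states the theorem and the lemma, Section 4 treats higher dimensions, and Section 5 discusses the scope of the proof. Appendix A contains the complete proofs.

## 2. Preliminaries

We recall the construction of the kernels and describe related work.

### 2.1 Spectral truncation and Toeplitz matrices

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Haar measure $\mathrm dt$ of total mass $1$. Let $\mathcal A=C(\mathbb T)$, with the supremum norm $\|\cdot\|_{\mathcal A}$. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb T)$. The inner product is linear in the second argument.

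For $f\in\mathcal A$ and $A\in\mathbb C^{n\times n}$, define $R_n(f)\in\mathbb C^{n\times n}$ and $S_n(A)\in\mathcal A$ by

$$
R_n(f)_{j,l}=\int_{\mathbb T}f(t)\,\mathrm e^{-\mathrm i(j-l)t}\,\mathrm dt,
\qquad
S_n(A)(z)=\frac1n\sum_{j,l=0}^{n-1}A_{j,l}\,\mathrm e^{\mathrm i(j-l)z}.
$$

The functions $\mathrm e^{\mathrm ijt}$, $0\le j<n$, are orthonormal. We use this basis to regard $n\times n$ matrices as operators on their span $H_n$. If $P_n$ is the orthogonal projection of $L^2(\mathbb T)$ onto $H_n$, the definition of $R_n$ reads

$$
R_n(f)v=P_n(fv)\qquad(v\in H_n). \tag{1}
$$

In particular, $R_n(f)^*=R_n(\overline f)$ and $\|R_n(f)\|_{\mathrm{op}}\le\|f\|_{\mathcal A}$.

### 2.2 Spectral truncation kernels

Fix $d,q\in\mathbb N$, weights $\alpha_1,\dots,\alpha_d\ge0$, and continuous positive definite kernels $\tilde k_{i,j}:\mathbb C^d\times\mathbb C^d\to\mathbb C$ for $i=1,2$ and $j=1,\dots,q$. For $x,y\in\mathcal A^d$, the function $z\mapsto\tilde k_{i,j}(x(z),y(z))$ belongs to $\mathcal A$ and is written $\tilde k_{i,j}(x,y)$.

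**Definition 1 (Hashimoto et al., 2026).** For $x,y\in\mathcal A^d$, the *spectral truncation kernels* are

$$
\begin{aligned}
k_n^{\mathrm{poly},q}(x,y)&=S_n\Big(\sum_{i=1}^d\alpha_i\,(R_n(x_i)^*)^q\,R_n(y_i)^q\Big),\\
k_n^{\mathrm{prod},q}(x,y)&=S_n\Big(\prod_{j=1}^qR_n(\tilde k_{1,j}(x,y))^*\prod_{j=1}^qR_n(\tilde k_{2,j}(x,y))\Big).
\end{aligned}
$$

The corresponding *commutative kernels* are

$$
k^{\mathrm{poly},q}(x,y)=\sum_{i=1}^d\alpha_i(\overline{x_i}\,y_i)^q,
\qquad
k^{\mathrm{prod},q}(x,y)=\prod_{j=1}^q\overline{\tilde k_{1,j}(x,y)}\;\tilde k_{2,j}(x,y).
$$

### 2.3 Existing arguments

None of the results in this subsection is used in our proofs.

**Polyhedral Fejér kernels.** The only earlier proof we know for the kernels in Definition 1 is the original one. It expands the matrix product into an integral over $\mathbb T^{2q}$ and matches the frequencies with the lattice points in dilates of a polyhedron. The limit then comes from a theorem of Brandolini and Travaglini (1997). The integral kernel can take negative values, so the usual positivity proof of Fejér's theorem does not apply to it.

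**Toeplitz asymptotics.** Limits of quadratic forms in products and inverses of Toeplitz matrices have long been studied in system identification (Hannan and Wahlberg, 1989; Ninness et al., 1999). The textbook approach to products begins with banded matrices (Gray, 2006). To adapt it here, one would estimate the boundary terms in a product of banded matrices and then reach continuous functions through the Weierstrass theorem. Our proof needs neither step.

**Berezin transforms.** Axler and Zheng (1998, Corollaries 2.13 and 3.5) prove boundary analogues of Eqs. (3) and (6) below on the Bergman space. They establish the product formula first and deduce the concentration estimate from it. We go in the opposite direction. Alvarez et al. (2026, Theorem 2.6) use normalized reproducing kernels as approximate eigenvectors of a self-adjoint Toeplitz operator, assuming that these kernels concentrate on average. For orthogonal polynomials, the link between concentration and approximate eigenvectors appears in Breuer et al. (2010).

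**Classical devices.** Inequality (5) below is the device used to prove Korovkin's theorem (Korovkin, 1960). Our use of the Cauchy–Schwarz inequality is an approximate version of the multiplicative domain argument for positive maps (Choi, 1974).

## 3. Convergence of the Spectral Truncation Kernels

The following is the convergence theorem of Hashimoto et al. (2026, Subsection 3.2), with uniform convergence in place of pointwise convergence.

**Theorem 2.** *Let $x,y\in\mathcal A^d$. As $n\to\infty$, we have $k_n^{\mathrm{poly},q}(x,y)\to k^{\mathrm{poly},q}(x,y)$ and $k_n^{\mathrm{prod},q}(x,y)\to k^{\mathrm{prod},q}(x,y)$ uniformly on $\mathbb T$.*

The proof rests on one lemma, which moves a Toeplitz factor outside $S_n$.

**Lemma 3.** *Let $f\in\mathcal A$, and let $A_n\in\mathbb C^{n\times n}$ satisfy $\sup_n\|A_n\|_{\mathrm{op}}<\infty$. Then*

$$
\|S_n(A_nR_n(f))-S_n(A_n)\,f\|_{\mathcal A}\to0 . \tag{2}
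$$

A product of Toeplitz matrices need not be Toeplitz, but the lemma asks only that $A_n$ be bounded. We can thus apply it repeatedly and obtain

$$
S_n\big(R_n(f_1)\cdots R_n(f_p)\big)\to f_1\cdots f_p\quad\text{in }\mathcal A \tag{3}
$$

for all $f_1,\dots,f_p\in\mathcal A$. Theorem 2 follows from the case $p=2q$. Appendix A gives every step.

**Remark 4.** The proof uses neither the signs of the $\alpha_i$ nor the positive definiteness of the $\tilde k_{i,j}$. It also allows the Toeplitz factors to appear in any order.

## 4. Generalization to High-Dimensional Tori

Now let $\mathcal A=C(\mathbb T^m)$, again with Haar measure of mass $1$, and let $B_n\subset\mathbb Z^m$ be finite and nonempty. With matrices indexed by $B_n$, put

$$
R_n(f)_{j,l}=\int_{\mathbb T^m}f(t)\,\mathrm e^{-\mathrm i(j-l)\cdot t}\,\mathrm dt,
\qquad
S_n(A)(z)=\frac1{|B_n|}\sum_{j,l\in B_n}A_{j,l}\,\mathrm e^{\mathrm i(j-l)\cdot z},
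$$

and define the kernels as in Definition 1. Let $b_1,\dots,b_m$ be the standard basis of $\mathbb Z^m$, and set

$$
\delta_{n,r}=\frac{|(B_n+b_r)\,\triangle\,B_n|}{|B_n|}\qquad(r=1,\dots,m),
$$

where $\triangle$ is the symmetric difference. The hypothesis below is the usual Følner condition.

**Theorem 5.** *If $\delta_{n,r}\to0$ for every $r$, the conclusion of Theorem 2 holds on $\mathbb T^m$. This applies to the cubes $B_n=\{0,\dots,n-1\}^m$ and to the Euclidean balls $B_n=\{j\in\mathbb Z^m:\|j\|\le n\}$.*

The case of cubes gives the theorem in Subsection 9.1 of Hashimoto et al. (2026). The factor $1/n$ printed there in $S_n$ has to be read as $1/n^m$, since otherwise $S_n(I)=n^{m-1}$. Kernels based on balls are suggested in their Subsection 9.4 without a convergence statement.

## 5. Conclusion and Discussion

We proved that spectral truncation kernels converge uniformly to the commutative kernels, for all continuous inputs and every degree. The degree $q$ only determines how many times Lemma 3 is applied, and no analysis on $\mathbb T^{2q}$ is needed.

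The proof is short because the kernels involve only products $f_1(t_1)\cdots f_{2q}(t_{2q})$, evaluated on the diagonal of $\mathbb T^{2q}$. The polyhedral Fejér theorem covers arbitrary continuous functions and arbitrary points, and we do not reprove it. The integral formula of Hashimoto et al. (2026) also keeps its separate role in their study of positive definiteness.

## Appendix A. Proofs

**Theorem 2.** *Let $x,y\in\mathcal A^d$. As $n\to\infty$, we have $k_n^{\mathrm{poly},q}(x,y)\to k^{\mathrm{poly},q}(x,y)$ and $k_n^{\mathrm{prod},q}(x,y)\to k^{\mathrm{prod},q}(x,y)$ uniformly on $\mathbb T$.*

**Proof.** Since $S_n$ is linear and $R_n(f)^*=R_n(\overline f)$, it suffices to prove Eq. (3). We use induction on $p$, starting from $S_n(I)=1$ for $p=0$.

For $p\ge1$, let $A_n=R_n(f_1)\cdots R_n(f_{p-1})$. Then $\|A_n\|_{\mathrm{op}}\le\prod_{j<p}\|f_j\|_{\mathcal A}$, and $S_n(A_n)f_p\to f_1\cdots f_p$ by the induction hypothesis. By Lemma 3, $S_n(A_nR_n(f_p))$ has the same limit. ∎

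**Lemma 3.** *Let $f\in\mathcal A$, and let $A_n\in\mathbb C^{n\times n}$ satisfy $\sup_n\|A_n\|_{\mathrm{op}}<\infty$. Then $\|S_n(A_nR_n(f))-S_n(A_n)f\|_{\mathcal A}\to0$.*

**Proof.** For $z\in\mathbb T$, consider the unit vector $u(t)=n^{-1/2}\sum_{j=0}^{n-1}\mathrm e^{\mathrm ij(t-z)}$ in $H_n$, whose coordinates are $n^{-1/2}\mathrm e^{-\mathrm ijz}$. The definition of $S_n$ and the geometric sum formula give

$$
S_n(A)(z)=\langle u,Au\rangle,
\qquad
|\mathrm e^{\mathrm i(t-z)}-1|\,|u(t)|=\frac{|\mathrm e^{\mathrm in(t-z)}-1|}{\sqrt n}\le\frac2{\sqrt n}. \tag{4}
$$

Let $\varepsilon>0$. By uniform continuity, there is $\eta>0$ such that $|f(t)-f(z)|\le\varepsilon$ whenever $|\mathrm e^{\mathrm i(t-z)}-1|\le\eta$. With $C=2\|f\|_{\mathcal A}/\eta$, we therefore have

$$
|f(t)-f(z)|\le\varepsilon+C\,|\mathrm e^{\mathrm i(t-z)}-1|\qquad\text{for all }t,z\in\mathbb T. \tag{5}
$$

Multiplying by $|u(t)|$, taking $L^2$ norms in $t$, and using Eq. (4), we get

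$$
\|(f-f(z))u\|_2\le\varepsilon+\frac{2C}{\sqrt n}. \tag{6}
$$

Now Eqs. (1), (4), and (6) and the Cauchy–Schwarz inequality yield

$$
\big|S_n(A_nR_n(f))(z)-S_n(A_n)(z)f(z)\big|
=\big|\big\langle u,\,A_nP_n\big((f-f(z))u\big)\big\rangle\big|
\le\|A_n\|_{\mathrm{op}}\Big(\varepsilon+\frac{2C}{\sqrt n}\Big).
$$

The bound does not depend on $z$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the lemma. ∎

**Theorem 5.** *If $\delta_{n,r}\to0$ for every $r$, the conclusion of Theorem 2 holds on $\mathbb T^m$. This applies to the cubes $B_n=\{0,\dots,n-1\}^m$ and to the Euclidean balls $B_n=\{j\in\mathbb Z^m:\|j\|\le n\}$.*

**Proof.** Let $H_n$ be the span of $\mathrm e^{\mathrm ij\cdot t}$ for $j\in B_n$, and put

$$
u(t)=|B_n|^{-1/2}\sum_{j\in B_n}\mathrm e^{\mathrm ij\cdot(t-z)},
\qquad
w_r(t)=\mathrm e^{\mathrm i(t_r-z_r)}-1.
$$

As before, Eq. (1) holds, $\|u\|_2=1$, and $S_n(A)(z)=\langle u,Au\rangle$.

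In $w_ru$, the frequencies common to $B_n+b_r$ and $B_n$ cancel. Those in the symmetric difference have coefficients of modulus $|B_n|^{-1/2}$. Hence $\|w_ru\|_2^2=\delta_{n,r}$.

Uniform continuity gives Eq. (5) with $\sum_r|w_r(t)|$ in place of $|\mathrm e^{\mathrm i(t-z)}-1|$. Thus Eq. (6) becomes

$$
\|(f-f(z))u\|_2\le\varepsilon+C\sum_{r=1}^m\sqrt{\delta_{n,r}}.
$$

The sum tends to $0$, so the rest of the proofs of Lemma 3 and Theorem 2 applies unchanged.

For cubes, $\delta_{n,r}=2/n$. For balls, both $B_n$ and $B_n+b_r$ contain $B_{n-1}$ and lie in $B_{n+1}$, so $\delta_{n,r}\le(|B_{n+1}|-|B_{n-1}|)/|B_n|$. This tends to $0$ because the Riemann sums $|B_n|/n^m$ converge to the volume of the unit ball. ∎

## References

M. A. Álvarez, L. Rosasco, and N. D. Lawrence. Kernels for vector-valued functions: A review. *Foundations and Trends in Machine Learning*, 4(3), 2012.

T. Alvarez, T. Camper, and M. Mitkovski. Orthogonality, spectral filling, and uncertainty. arXiv:2610.02484, 2026.

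S. Axler and D. Zheng. The Berezin transform on the Toeplitz algebra. *Studia Mathematica*, 127, 1998. arXiv:math/0212360.

F. A. Berezin. Covariant and contravariant symbols of operators. *Mathematics of the USSR-Izvestiya*, 6, 1972.

L. Brandolini and G. Travaglini. Pointwise convergence of Fejér type means. *Tohoku Mathematical Journal*, 49, 1997.

J. Breuer, Y. Last, and B. Simon. The Nevai condition. *Constructive Approximation*, 32, 2010. arXiv:0809.2255.

M.-D. Choi. A Schwarz inequality for positive linear maps on $C^*$-algebras. *Illinois Journal of Mathematics*, 18, 1974.

A. Connes and W. D. van Suijlekom. Spectral truncations in noncommutative geometry and operator systems. *Communications in Mathematical Physics*, 383, 2021.

R. M. Gray. Toeplitz and circulant matrices: A review. *Foundations and Trends in Communications and Information Theory*, 2(3):155–239, 2006.

E. J. Hannan and B. Wahlberg. Convergence rates for inverse Toeplitz matrix forms. *Journal of Multivariate Analysis*, 31, 1989.

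Y. Hashimoto, I. Ishikawa, M. Ikeda, F. Komura, T. Katsura, and Y. Kawahara. Reproducing kernel Hilbert $C^*$-module and kernel mean embeddings. *Journal of Machine Learning Research*, 22, 2021.

Y. Hashimoto, A. Hafid, M. Ikeda, and H. Kadri. Spectral truncation kernels: Noncommutativity in $C^*$-algebraic kernel machines. *Journal of Machine Learning Research*, 27, 2026. arXiv:2405.17823.

P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

B. Ninness, H. Hjalmarsson, and F. Gustafsson. Generalised Fourier and Toeplitz results for rational orthonormal bases. *Proceedings of the Centre for Mathematics and its Applications*, 36:87–97, 1999.
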